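# Lower Bounds for Pathwise Propagation of Chaos in the Deterministic Linear Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many particles the deterministic linear feedback particle filter (FPF) needs for its trajectories to follow their mean-field limits. The error is measured per coordinate, in units of the posterior covariance. For the control law without a skew-symmetric term, and $N\ge 2d+4$ particles in dimension $d$, the mean-squared error is at most a universal constant times $\min\{1,d(1+\mathcal J)/N\}$. Here $\mathcal J$ is a discounted measure of the information processed by the Kalman filter, and no stability assumption is needed. For every $d\ge2$, the bound is attained up to a constant by time-invariant, observable and controllable models. In one time-varying planar model, the empirical mean and covariance become exact for every $N\ge3$, while the trajectory error remains of order one. If time-varying models are allowed, no skew-symmetric term that is both memoryless and coordinate-free prevents this. When either requirement is dropped, the optimal rate $d/N$ can be achieved uniformly over all models and times.

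## I. Introduction

The feedback particle filter approximates a posterior distribution by a controlled interacting particle system. In the linear Gaussian case it has a deterministic form, in which a repulsion between the particles replaces the simulated process noise. Its control law contains a free skew-symmetric matrix $\Omega_t$.

Taghvaei and Mehta [1] observed that the empirical mean and covariance of this filter solve the Kalman filter equations, so that their errors are forgotten under the usual stability assumptions. They also coupled each particle to a mean-field copy with the same initial condition. For $d=1$ and a fixed time, they bounded the mean-squared distance between the two by $(\text{const.})/N$ [1, Prop. 3]. They left open the extension to time-uniform estimates in general settings.

The goal of this paper is to find how far that estimate extends. In one dimension, the mean and variance determine the motion of every particle. In two or more dimensions, they determine it only up to a rotation. A sampling error in the covariance drives this rotation, and the accumulated angle persists after the error has been forgotten.

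**Contributions of this paper:** Items (i) and (ii) concern the choice $\Omega_t=0$. The rates in (i) and (iii) assume $N\ge2d+4$.

(i) An upper bound is proved for all models (Prop. 1), together with a matching lower bound for time-invariant models in each dimension $d\ge2$ (Prop. 2). For such $d$, the worst-case error over models that process at most $\mathcal I\ge d$ units of information tends to zero if and only if $N/\mathcal I\to\infty$ (Cor. 1).

(ii) A planar time-varying model with bounded smooth coefficients is constructed in which the moments converge, but the trajectories separate for every $N\ge3$ (Prop. 3).

(iii) Over time-varying models, the lower bounds extend to every memoryless and coordinate-free choice of $\Omega_t$. Each property alone is compatible with a uniform error $O(d/N)$, and no choice has a better worst-case rate (Prop. 4). The optimal transport choice can fail even with bounded information and constant coefficients (Prop. 5).

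The lower bounds concern trajectories and two-time distributions. They do not contradict the accuracy of the filter's estimates at a single time.

The closest earlier result is [2, Prop. 3]. It extends the coupling estimate of [1] to the vector case for the optimal transport choice of $\Omega_t$. It assumes a time-invariant, detectable and stabilizable model, has a model-dependent constant, and holds on an event where the initial empirical covariance is bounded below. Consistency of the deterministic filter is studied in [3]. Long-time estimates for other ensemble Kalman filters appear in [4]–[6], and propagation of chaos for transport ensemble filters in [7]. The freedom in $\Omega_t$ is described as a gauge freedom in [8]. The fact that transport along a loop of Gaussian distributions can rotate the particles is developed, for optimal transport, in [9]. To my knowledge, the number of particles that this effect costs has not been determined before.

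**Notation:** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,c',c_0$ denote positive universal constants, and $c,c'$ may change from line to line. The generator of planar rotations is $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

Sec. II introduces the filter and the error. Sec. III treats $\Omega_t=0$, and Sec. IV treats other choices. The proofs are collected in the Appendix.

## II. Problem formulation and background

A *model* is a filtering problem
$$dX_t=A_tX_t\,dt+\sigma_t\,dB_t,\qquad dZ_t=C_tX_t\,dt+dW_t,$$
with $X_t\in\mathbb R^d$ and continuous deterministic coefficients. The standard Wiener processes $B,W$ and the initial state $X_0\sim\mathcal N(m_0,\Sigma_0)$ are independent, and $\Sigma_0\succ0$. Put $H=C^\top C$ and $Q=\sigma\sigma^\top$. The posterior is $\mathcal N(m_t,\Sigma_t)$, where
$$dm=Am\,dt+\Sigma C^\top(dZ-Cm\,dt),\qquad \dot\Sigma=A\Sigma+\Sigma A^\top+Q-\Sigma H\Sigma. \tag{1}$$

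**Finite-$N$ deterministic FPF:** Let $N\ge d+1$. The initial particles $X^i_0$ are i.i.d. samples from the prior, independent of $(X,Z)$. Let $m^{(N)}_t$ and $\Sigma^{(N)}_t$ be the empirical mean and covariance, the latter normalized by $N-1$. The particles solve
$$dX^i=Am^{(N)}dt+\Sigma^{(N)}C^\top(dZ-Cm^{(N)}dt)+G^{(N)}(X^i-m^{(N)})\,dt, \tag{2}$$
$$G^{(N)}=A-\tfrac12\Sigma^{(N)}H+\big(\tfrac12Q+\Omega\big)(\Sigma^{(N)})^{-1}.$$
For any skew-symmetric $\Omega_t$, the pair $(m^{(N)},\Sigma^{(N)})$ solves (1); see [1].

A *rule* computes a continuous skew-symmetric $\Omega_t$ from the coefficients and the filter's own covariance on $[0,t]$. Two examples are $\Omega=0$ and the *optimal transport rule* of [2], which makes $G^{(N)}$ symmetric.

**Mean-field copies:** The process $\bar X^i$ starts at $X^i_0$. It solves (2), under the same rule, with $(m,\Sigma)$ in place of $(m^{(N)},\Sigma^{(N)})$. Its feedback matrix is denoted by $\bar G$. The error studied here is
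$$\mathcal E_t:=\frac1d\,\mathsf E\big|\Sigma_t^{-1/2}(X^1_t-\bar X^1_t)\big|^2 .$$
When $\Sigma_t=I$, this is the error of [1, Prop. 3] per coordinate. Two independent draws from the posterior would give the value $2$.

**Information:** Define
$$\mathcal I_t:=\frac12\int_0^t\Big(\operatorname{Tr}(C_s\Sigma_sC_s^\top)+\operatorname{Tr}(\sigma_s^\top\Sigma_s^{-1}\sigma_s)\Big)ds .$$
The first term is the mutual information between the signal and observation paths [10]. The second is the entropy added to the posterior by the process noise.

Let $\Phi_t$ be the transition matrix of $A-\Sigma H$ on $[0,t]$, and put $r_t=\|\Sigma_t^{-1/2}\Phi_t\Sigma_0^{1/2}\|$. This number measures how much of an initial error the Kalman filter retains. The discounted information is
$$\mathcal J_t:=\frac12\int_0^t\Big(\|C_s\Sigma_sC_s^\top\|+\|\sigma_s^\top\Sigma_s^{-1}\sigma_s\|\Big)\,r_s^2\,ds .$$
Appendix A shows that $r_t\le1$, so $\mathcal J_t\le\mathcal I_t$.

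## III. Propagation of chaos for $\Omega=0$

### A. Upper bound

**Proposition 1.** Let $\Omega=0$ and $N\ge2d+4$. For every model and every $t\ge0$,
$$\mathcal E_t\le c\,\min\left\{1,\ \frac{d\,(1+\mathcal J_t)}{N},\ \sqrt{\frac{d+\mathcal I_t}{N}}\right\}.$$

**Remark 1.** If $d=1$, then $r_t^2=e^{-2\mathcal I_t}$, and hence $\mathcal J_\infty\le\frac12$. The scalar estimate of [1] therefore holds, in normalized form, with one constant for all models and times.

In any dimension, consider a time-invariant, detectable and stabilizable model with limiting covariance $\Sigma_\infty\succ0$. Then $r_t$ decays exponentially and $\mathcal J_\infty<\infty$. Prop. 1 gives a time-uniform bound with explicit dependence on the model.

### B. Lower bound

For $d\ge2$, the dependence on the model cannot be reduced.

**Proposition 2.** Let $\Omega=0$, $d\ge2$, $N\ge2d+4$ and $L\ge1$. There exist a time-invariant model and a time $T$ such that:

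(i) $C$ and $\sigma$ are invertible, $\|A\|,\|C\|,\|\sigma\|\le2$, and $\Sigma_t\equiv I$;

(ii) $\mathcal J_\infty\le L$ and $\mathcal I_T\le dL$;

(iii) $\mathcal E_T\ge c\,\min\{1,\ dL/N\}$.

Combining the two propositions gives the worst-case behavior.

**Corollary 1.** Let $\Omega=0$, $d\ge2$ and $N\ge2d+4$. Take suprema over models of dimension $d$ and over times $t$.

(i) For $L\ge1$, the quantity $\sup\{\mathcal E_t:\mathcal J_t\le L\}$ lies between two universal multiples of $\min\{1,dL/N\}$.

(ii) Along any sequence of triples $(d,N,\mathcal I)$ with $\mathcal I\ge d$,
$$\sup\{\mathcal E_t:\mathcal I_t\le\mathcal I\}\to0\quad\Longleftrightarrow\quad N/\mathcal I\to\infty .$$

Both statements remain true if only time-invariant, observable and controllable models are admitted.

**Remark 2 (Other couplings).** In Prop. 2, $\bar X^1_T=m_T+S_T(\bar X^1_0-m_0)$ for a deterministic orthogonal matrix $S_T$. The distance from $(X^1_0,X^1_T)$ to the graph of this map is $|X^1_T-\bar X^1_T|/\sqrt2$. Thus the quadratic Wasserstein distance satisfies
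$$\mathsf E\,W_2^2\Big(\operatorname{Law}(X^1_0,X^1_T\mid Z),\ \operatorname{Law}(\bar X^1_0,\bar X^1_T\mid Z)\Big)\ge \tfrac d2\,\mathcal E_T .$$
The lower bound is therefore a property of the law of the path, and no other coupling avoids it.

**Remark 3 (Mechanism).** In the main example, one coordinate of a plane is observed while the plane turns at a small speed $\varepsilon$. A covariance error of size $\delta$ stays close to the unobserved direction and survives for a time $\varepsilon^{-2}$. During this time it changes the angular velocity of the ensemble by about $\varepsilon\delta$. The final angle is of order $\delta/\varepsilon$, and the information used is of order $\varepsilon^{-2}$. The way the error stays in the unobserved direction resembles the dragging of a quantum state by repeated measurements [11].

### C. Loss of chaos in a single model

The model in Prop. 2 depends on $N$. If the rotation slows down over time, one model serves for all $N$.

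**Proposition 3.** Let $d=2$ and $\Omega=0$. Define $\alpha_t\in(0,\pi/2)$ by $\sin^2\alpha_t=\frac1{6(1+t)}$, and take
$$A_t=(\dot\alpha_t+\sin\alpha_t\cos\alpha_t)J+\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad C=(0\ \ \sqrt2),\qquad\sigma=0,\qquad\Sigma_0=I .$$
Then $\Sigma_t\equiv I$, and for every $N\ge3$:

(i) $m^{(N)}_t-m_t\to0$ and $\Sigma^{(N)}_t\to I$ almost surely as $t\to\infty$;

(ii) $\liminf_{t\to\infty}\mathcal E_t\ge2-2/N$.

## IV. Choice of the skew-symmetric term

A rule is *memoryless* if $\Omega_t$ is a function of $A_t,H_t,Q_t$ and the filter's current covariance. It is *coordinate-free* if every constant invertible change of variables $x\mapsto Rx$ replaces $\Omega_t$ by $R\Omega_tR^\top$. The rule $\Omega=0$ has both properties.

Two further rules are obtained by prescribing
$$X^i_t-m^{(N)}_t=\Theta\big(\Sigma^{(N)}_0,\Sigma^{(N)}_t\big)\,(X^i_0-m^{(N)}_0). \tag{3}$$

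**(A) Triangular rule:** $\Theta(U,V)=\operatorname{chol}(V)\operatorname{chol}(U)^{-1}$, where $\operatorname{chol}$ is the lower Cholesky factor.

**(B) Geodesic rule:** $\Theta(U,V)=(VU^{-1})^{1/2}=U^{1/2}(U^{-1/2}VU^{-1/2})^{1/2}U^{-1/2}$.

Both maps are classical. The first is the Knothe–Rosenblatt map between Gaussians. For the second, $\Theta U$ is the matrix geometric mean of $U$ and $V$ [12].

**Proposition 4.**

(i) Fix a memoryless and coordinate-free rule. For $d\ge2$, $N\ge2d+4$ and $L\ge1$, conclusions (ii) and (iii) of Prop. 2 hold for some possibly time-varying model. There is also a time-varying planar model with $\liminf_{t\to\infty}\mathcal E_t\ge2-2/N$ for all $N\ge3$.

(ii) Rule (A) is memoryless and rule (B) is coordinate-free. Under either rule, for every model and every $N\ge2d+4$,
$$\sup_{t\ge0}\mathcal E_t\le c\,d/N .$$

(iii) For every rule and every $N\ge d+1$, the model $A=0$, $C=\sigma=\Sigma_0=I$ has $\mathcal E_1\ge c\,d/N$.

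The optimal transport rule is not coordinate-free, so part (i) does not cover it. It nevertheless fails to satisfy even the bound of Prop. 1.

**Proposition 5.** Consider the optimal transport rule with $d=2$, $A=\omega J$ and $C=\sigma=\Sigma_0=I$. For all $\omega$ one has $\Sigma_t\equiv I$, $r_t=e^{-t}$, $\mathcal I_1=2$ and $\mathcal J_\infty=\frac12$. For every $N\ge3$,
$$\liminf_{\omega\to\infty}\mathcal E_1>1 .$$

## Appendix

### A. Evolution equations in the mean-field frame

Fix a rule. Let $\dot S=\bar GS$ with $S_0=\Sigma_0^{1/2}$, so that $S_tS_t^\top=\Sigma_t$. Let $\Theta^{(N)}_t$ be the transition matrix of $G^{(N)}$, and set
$$u_t=S_t^{-1}(m^{(N)}_t-m_t),\qquad P_t=S_t^{-1}\Sigma^{(N)}_tS_t^{-\top},\qquad Y_t=S_t^{-1}\Theta^{(N)}_tS_0P_0^{1/2}.$$
Then $Y_tY_t^\top=P_t$. Write
$$\Delta_t=P_t-I,\qquad \delta=\|\Delta_0\|,\qquad v_t=\|\Delta_t\|_F^2 .$$
A change of rule multiplies $S_t$ on the right by an orthogonal matrix. Hence $|u_t|$ and the spectrum of $P_t$ do not depend on the rule.

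With $\eta^i=S_0^{-1}(X^i_0-m^{(N)}_0)$,
$$S_t^{-1}(X^i_t-\bar X^i_t)=u_t-u_0+(Y_t-Y_0)P_0^{-1/2}\eta^i .$$
We have $\sum_i\eta^i=0$ and $\sum_i\eta^i\eta^{i\top}=(N-1)P_0$. Averaging over $i$ and using exchangeability gives
$$d\,\mathcal E_t=\mathsf E|u_t-u_0|^2+\tfrac{N-1}{N}\,\mathsf E\|Y_t-Y_0\|_F^2 . \tag{4}$$

**Initial sample:** Put $n=N-1$. The vector $u_0\sim\mathcal N(0,I/N)$ is independent of $nP_0$, which is a standard Wishart matrix with $n$ degrees of freedom. We use
$$\mathsf Ev_0=\frac{d(d+1)}n,\qquad \mathsf E\delta^j\le c\Big(\frac dN\Big)^{j/2}\quad(1\le j\le6), \tag{5}$$
$$\mathsf E(\operatorname{Tr}P_0^{-1})^2\le25d^2\qquad(N\ge2d+4). \tag{6}$$
The identity in (5) is a direct computation. The inequality follows by integrating the tail bound of [13]: the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.

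For (6), recall that $w^\top P_0^{-1}w$ has the law of $n/\chi^2_{n-d+1}$ for each unit vector $w$. Its second moment is $n^2/((n-d-1)(n-d-3))\le25$.

**Equations for $\Omega=0$:** Put $h=S^\top HS$, $q=S^{-1}QS^{-\top}$ and $M=(h+q)/2$. The nonzero eigenvalues of $h$ and $q$ are those of $C\Sigma C^\top$ and $\sigma^\top\Sigma^{-1}\sigma$, respectively. Differentiation gives
$$\dot Y=\Gamma Y,\qquad\Gamma:=S^{-1}(G^{(N)}-\bar G)S=-\tfrac12\big(\Delta h+q\Delta P^{-1}\big), \tag{7}$$
$$\dot\Delta=-M\Delta-\Delta M-\Delta h\Delta . \tag{8}$$
The matrix $\tilde\Phi_t=S_t^{-1}\Phi_tS_0$ has norm $r_t$ and is the transition matrix of $-M$. Consequently,
$$\tilde\Phi_t^\top\tilde\Phi_t+\int_0^t\tilde\Phi_s^\top(h_s+q_s)\tilde\Phi_s\,ds=I . \tag{9}$$
In particular, $r_t\le1$.

**Lemma 1.** For every model and every $t$:

(a) $\|\Delta_t\|\le\delta$, and hence $\|Y_t\|^2\le1+\delta$ under every rule.

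(b) If $\delta\le\frac12$, then $\operatorname{Tr}((h+q)\Delta^2)\le-\dot v$ and $v_t^{1/2}\le2r_t^2v_0^{1/2}$.

(c) If $N\ge2d+4$, then $\mathsf E|u_t|^2\le c\,d^2/N$.

*Proof.* We work in the frame of $\Omega=0$.

(a) At $\Delta=\gamma I$, the right side of (8) equals $-\gamma(q+(1+\gamma)h)$. Thus $\gamma I$ is a supersolution for $\gamma\ge0$ and a subsolution for $-1<\gamma\le0$. The comparison theorem for Riccati equations gives the claim.

(b) By (8),
$$\dot v=-2\operatorname{Tr}(q\Delta^2)-2\operatorname{Tr}(h\Delta^2P).$$
Since $P\succeq\frac12I$, the first assertion follows. Next, the solution of (8) is
$$\Delta_t=\tilde\Phi_t\,\Delta_0(I+\mathcal O_t\Delta_0)^{-1}\tilde\Phi_t^\top,\qquad\mathcal O_t=\int_0^t\tilde\Phi_s^\top h_s\tilde\Phi_s\,ds .$$
By (9), $\|\mathcal O_t\|\le1$, so the inverse has norm at most $2$.

(c) We use the relative entropy between the two Gaussian filters, in the spirit of [14]. Let $d\hat W=dZ-Cm\,dt$. The innovation $\hat W$ is a Wiener process independent of the initial particles, and
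$$du=-(M+\Delta h)u\,dt+\Delta S^\top C^\top d\hat W .$$
By Itô's formula, $u^\top P^{-1}u$ has drift
$$-u^\top P^{-1}(q+PhP)P^{-1}u+\operatorname{Tr}(h\Delta^2P^{-1}).$$
The function $\varphi=\operatorname{Tr}P^{-1}+\log\det P-d\ge0$ satisfies
$$\dot\varphi=-\operatorname{Tr}(h\Delta^2P^{-1})-\operatorname{Tr}(q\Delta^2P^{-2}).$$
Given the initial particles, the expectation of $u^\top P^{-1}u+\varphi$ is therefore nonincreasing. The inequality $\log p\le p-1$ gives $\varphi_0\le\delta^2\operatorname{Tr}P_0^{-1}$. Together with (a), this yields
$$\mathsf E|u_t|^2\le\mathsf E\big[(1+\delta)(N^{-1}+\delta^2)\operatorname{Tr}P_0^{-1}\big].$$
Now apply Cauchy–Schwarz, (5) and (6). ∎

By (a), $\|Y_t-Y_0\|_F^2\le4d(1+\delta)$, which is at most $24d\delta^2$ when $\delta>\frac12$. Hence, for every rule and $N\ge2d+4$,
$$\mathcal E_t\le c,\qquad\mathcal E_t\le\frac{c\,d}{N}+\frac1d\,\mathsf E\big[\|Y_t-Y_0\|_F^2\,\mathbf 1_{\{\delta\le1/2\}}\big]. \tag{10}$$

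**Lemma 2.** For $A=0$, $C=\sigma=\Sigma_0=I$ and $N\ge d+1$, every rule has $\mathcal E_1\ge c\,d/N$. This model has $\Sigma_t\equiv I$, $\mathcal I_1=d$ and $\mathcal J_\infty=\frac12$.

*Proof.* The last assertions follow from (1) and $r_t=e^{-t}$.

Each eigenvalue of $P_t$ solves $\dot p=1-p^2$, and this flow preserves their order. Since $|p_1-1|\le e^{-1}|p_0-1|$,
$$(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac{(p_0-1)^2}{16(1+\delta)} .$$
By Mirsky's inequality, the Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values. Thus $\|Y_1-Y_0\|_F^2\ge v_0/(16(1+\delta))$. Cauchy–Schwarz, the bound $v_0\le d\delta^2$, and (5) give
$$\mathsf E\frac{v_0}{1+\delta}\ge\frac{(\mathsf Ev_0)^2}{d\,\mathsf E[\delta^2(1+\delta)]}\ge\frac{c\,d^2}N .$$
The claim follows from (4). ∎

### B. Proof of Prop. 1

By (10), it suffices to work on $\{\delta\le\frac12\}$. There $\|P^{-1}\|\le2$ and $\|Y\|^2\le\frac32$. From (7), Cauchy–Schwarz and Lemma 1(b),
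$$\|\Gamma\|_F\le\|h\|^{1/2}\|h^{1/2}\Delta\|_F+\|q\|^{1/2}\|q^{1/2}\Delta\|_F\le\sqrt{(\|h\|+\|q\|)(-\dot v)} .$$
The inequality $\|UV\|_*\le\|U\|_F\|V\|_F$ gives in the same way
$$\|\Gamma\|_*\le\sqrt{\operatorname{Tr}(h+q)\,(-\dot v)} .$$

Almost surely $v$ never vanishes. By the second assertion of Lemma 1(b),
$$\int_0^t\frac{-\dot v_s}{r_s^2}\,ds\le2v_0^{1/2}\int_0^t\frac{-\dot v_s}{v_s^{1/2}}\,ds\le4v_0 .$$
Cauchy–Schwarz in time now yields
$$\|Y_t-Y_0\|_F^2\le\tfrac32\Big(\int_0^t\|\Gamma_s\|_F\,ds\Big)^2\le12\,\mathcal J_t\,v_0 .$$
It also yields
$$\|Y_t-Y_0\|_F^2\le\|Y_t-Y_0\|\,\|Y_t-Y_0\|_*\le3\int_0^t\|\Gamma_s\|_*\,ds\le3\sqrt{2\,\mathcal I_t\,v_0}.$$
Take expectations, and use (5), (10) and $d/N\le\sqrt{d/N}$. ∎

### C. Proof of Prop. 2

**Construction:** Let $k=\lfloor d/2\rfloor$ and write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^k\oplus\mathbb R^{d-2k}$. Let $\Pi$ be the orthogonal projection onto the last two summands. Kronecker products below act on the first two summands and are padded with zeros.

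For $T\ge16$, define $\alpha\in(0,\pi/2)$ by $\sin^2\alpha=1/T$, and put $\varepsilon=\sin\alpha\cos\alpha$. For $\nu\in[0,1]$, take
$$A=\varepsilon J\otimes I_k+\Pi,\qquad C=(2\Pi+\nu I)^{1/2},\qquad\sigma=\sqrt\nu\,I,\qquad\Sigma_0=I . \tag{11}$$
Since $A+A^\top+Q-H=0$, we have $\Sigma_t\equiv I$. Also $\bar G=\varepsilon J\otimes I_k$, so $S_t$ is orthogonal. In this subsection, $O(\cdot)$ denotes a spectral norm bound with a universal constant.

Put $F=\varepsilon J\otimes I_k-\Pi=-A^\top$. On the plane of coordinates $j$ and $k+j$, it acts as
$$\begin{pmatrix}0&-\varepsilon\\\varepsilon&-1\end{pmatrix}.$$
This matrix has eigenvalue $-1/T$ with eigenvector $x=(\cos\alpha,\sin\alpha)^\top$, and eigenvalue $-\cos^2\alpha$ with eigenvector $(\sin\alpha,\cos\alpha)^\top$. If $d$ is odd, $F$ acts as $-1$ on the last coordinate. With $w=(\cos\alpha,-\sin\alpha)^\top/\cos2\alpha$, it follows that
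$$e^{Ft}=e^{-t/T}\,xw^\top\otimes I_k+O(e^{-t/2}). \tag{12}$$
Since $\Phi_t=e^{-\nu t}e^{Ft}$, there is a universal $c_0$ such that
$$\mathcal J_\infty\le c_0T,\qquad\mathcal I_T\le c_0\,dT\qquad\text{for all }\nu\in[0,1]. \tag{13}$$

**The rotation:** Take $\nu=0$. Let $\Delta^{11}$ be the upper left $k\times k$ block of $\Delta_0$, and put $\kappa=(1-e^{-2})/4$. We claim that
$$Y_T-Y_0=\kappa\sqrt T\,J\otimes\Delta^{11}+O(\delta+T\delta^2). \tag{14}$$
If $\delta>\frac12$, the left side is $O(\delta)$ by Lemma 1(a), and the main term is $O(T\delta^2)$. So assume $\delta\le\frac12$.

Because $Q=0$, the matrix $\Lambda_t=(\Sigma^{(N)}_t)^{-1}-I$ solves the linear equation $\dot\Lambda=F\Lambda+\Lambda F^\top$. Its initial value is $-\Delta_0+O(\delta^2)$. By (12),
$$\Lambda_t=e^{-2t/T}xx^\top\otimes\Xi+O(\delta e^{-t/2}),$$
where
$$\Xi=(w^\top\otimes I_k)\Lambda_0(w\otimes I_k)=-\Delta^{11}+O(\delta^2+\delta T^{-1/2}).$$
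Let $e_2=(0,1)^\top$. Equation (7) and the identity $x^\top e_2=T^{-1/2}$ give
$$\Gamma_t=S_t^\top\Sigma^{(N)}_t\Lambda_t\Pi S_t,\qquad\Lambda_t\Pi=T^{-1/2}e^{-2t/T}\,xe_2^\top\otimes\Xi+O(\delta e^{-t/2}). \tag{15}$$
Hence $\int_0^T\|\Lambda_t\Pi\|\,dt=O(\delta\sqrt T)$, and $Y_t=I+O(\delta\sqrt T)$ on $[0,T]$. Since also $\Sigma^{(N)}_t=I+O(\delta)$,
$$Y_T-Y_0=\int_0^T\Gamma_tY_t\,dt=T^{-1/2}\Big(\int_0^Te^{-2t/T}e^{-\varepsilon tJ}xe_2^\top e^{\varepsilon tJ}dt\Big)\otimes\Xi+O(\delta+T\delta^2).$$

Decompose
$$xe_2^\top=-\tfrac12\cos\alpha\,J+\tfrac12\sin\alpha\,I+K,$$
where $K$ is symmetric and traceless, with $\|K\|\le1$. The first two terms commute with $J$. Their contribution to the integral is $-\kappa TJ+O(\sqrt T)$. The matrix $K$ anticommutes with $J$, so its contribution is
$$K\int_0^Te^{-2t/T}e^{2\varepsilon tJ}dt=O(1/\varepsilon)=O(\sqrt T).$$
Substituting the expansion of $\Xi$ proves (14).

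**Expectation:** We have $\mathsf E\|J\otimes\Delta^{11}\|_F^2=2k(k+1)/n\ge d^2/(4N)$. The Frobenius norm of the remainder in (14) is at most $\sqrt d$ times its spectral norm. The triangle inequality and (5) give
$$\big(\mathsf E\|Y_T-Y_0\|_F^2\big)^{1/2}\ge d\sqrt{\frac TN}\left(\frac\kappa2-\frac c{\sqrt T}-c\sqrt{\frac{dT}N}\right).$$
Thus there are universal constants $T_0\ge16$ and $a>0$ such that
$$\mathsf E\|Y_T-Y_0\|_F^2\ge c\,d^2T/N\qquad\text{whenever }T_0\le T\le aN/d. \tag{16}$$
For each initial sample, $Y_T$ is continuous in $\nu$. By Fatou's lemma, (16) holds with $c/2$ for some $\nu\in(0,1]$. For this $\nu$, the model (11) satisfies (i).

**Choice of $T$:** Let $T=\min\{L/c_0,\ aN/d\}$. If $T\ge T_0$, then (13) gives (ii), while (4) and (16) give (iii). If $T<T_0$, then $L$ or $N/d$ is bounded by a universal constant. In that case $\min\{1,dL/N\}\le c'd/N$, and the model of Lemma 2 at time $1$ has all the required properties. ∎

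### D. Proof of Prop. 3

Put $\Pi=\operatorname{diag}(0,1)$ and $\varepsilon_t=\dot\alpha_t+\sin\alpha_t\cos\alpha_t$. As before, $\Sigma_t\equiv I$, the matrix $S_t$ is a rotation, and $\Phi_t$ is the transition matrix of $F_t=\varepsilon_tJ-\Pi=-A_t^\top$.

Let $x_t=(\cos\alpha_t,\sin\alpha_t)^\top$, and write a solution of $\dot y=F_ty$ as $y=a\,x_t+b\,Jx_t$. Then
$$\dot a=-a\sin^2\alpha-b\sin2\alpha,\qquad\dot b=-b\cos^2\alpha .$$
Thus $b=O(e^{-5t/6})$, and $(1+t)^{1/6}a$ has derivative $O(e^{-t/2})$. It follows that
$$\Phi_t=(1+t)^{-1/6}x_tw^\top+O(e^{-t/2})$$
for a deterministic vector $w$. The solution with $b=0$ shows that $w^\top x_0=1$, so $w\neq0$.

From here on, the constants in $O(\cdot)$ may depend on the initial sample. With $\Lambda_t=(\Sigma_t^{(N)})^{-1}-I$ and $\beta=w^\top\Lambda_0w$,
$$\Lambda_t=\Phi_t\Lambda_0\Phi_t^\top=\beta(1+t)^{-1/3}x_tx_t^\top+O(e^{-t/2}). \tag{17}$$
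The variable $\beta$ has a density, since $\beta+|w|^2$ has the law of $n|w|^2/\chi^2_{n-1}$.

**Part (i):** Equation (17) gives $\Sigma^{(N)}_t=I+O(t^{-1/3})$. The vector $\zeta_t=(\Sigma^{(N)}_t)^{-1}(m^{(N)}_t-m_t)$ solves $d\zeta=F\zeta\,dt-\Lambda C^\top d\hat W$. Therefore
$$\zeta_t=\Phi_t\Big(\zeta_0-\Lambda_0\int_0^t\Phi_s^\top C^\top d\hat W_s\Big).$$
By (9), the stochastic integral is an $L^2$-bounded martingale, so it converges almost surely. Since $\Phi_t\to0$, part (i) follows.

**Part (ii):** Write $Y_t=P_t^{1/2}e^{\theta_tJ}$, with $\theta$ continuous and $\theta_0=0$. Equation (7) becomes
$$\Gamma P^{1/2}=\tfrac{d}{dt}P^{1/2}+\dot\theta\,P^{1/2}J .$$
Multiplying by $J^\top$ and taking the trace removes the symmetric term, and leaves
$$\dot\theta=\frac{\operatorname{Tr}(J^\top\Gamma P^{1/2})}{\operatorname{Tr}P^{1/2}} .$$
The first identity in (15) still holds, and $S_t$ commutes with $J$. Moreover, $P_t=I+O(t^{-1/3})$ and $\operatorname{Tr}(J^\top x_te_2^\top)=-\cos\alpha_t$. Hence (17) gives
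$$\dot\theta_t=-\frac{\beta}{2\sqrt6}(1+t)^{-5/6}+O(t^{-7/6}).$$
The remainder is integrable at infinity. For a finite random variable $\theta_*$, therefore,
$$\theta_t=-\tfrac{\sqrt6}{2}\,\beta\,(1+t)^{1/6}+\theta_*+o(1).$$

Now
$$\|Y_t-Y_0\|_F^2=2+\operatorname{Tr}P_0-2\cos\theta_t\operatorname{Tr}P_0^{1/2}+o(1),$$
and every term is dominated by a multiple of $1+\delta$. Condition on $\beta$, which has a density. The Riemann–Lebesgue lemma then gives
$$\mathsf E\big[e^{i\theta_*}\operatorname{Tr}P_0^{1/2}\;e^{-is\beta}\big]\to0\qquad(s\to\infty).$$
By dominated convergence, $\mathsf E\|Y_t-Y_0\|_F^2\to4$. Part (ii) follows from (4). ∎

### E. Proofs of Prop. 4 and Prop. 5

**Prop. 4(i):** Suppose that $A=0$ and $Q=0$. At a given time, choose coordinates in which the filter's covariance is $I$ and $H$ is diagonal. Every diagonal sign matrix $R$ fixes these data. A memoryless and coordinate-free rule therefore satisfies $\Omega=R\Omega R$ for all such $R$. Thus $\Omega$ is diagonal, and being skew-symmetric it vanishes. This applies to both the finite-$N$ and the mean-field filter.

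Any model with $Q=0$ can be brought to this form. Let $\Psi_t$ be the transition matrix of $A_t$, and use the state $\Psi_t^{-1}X_t$. The new model has zero drift and observation matrix $C_t\Psi_t$. Its particles for $\Omega=0$ are $\Psi_t^{-1}X^i_t$ and $\Psi_t^{-1}\bar X^i_t$, so $\mathcal E$, $\mathcal I$ and $\mathcal J$ are unchanged.

Apply this transformation to the model of Prop. 3, and to (11) with $\nu=0$. The remaining case $T<T_0$ of Appendix C is covered by Lemma 2, which holds for every rule.

**Prop. 4(ii):** Both maps satisfy $\Theta U\Theta^\top=V$. Hence $G=\dot\Theta\Theta^{-1}$ satisfies $G\Sigma+\Sigma G^\top=\dot\Sigma$ along any positive definite solution of (1). It follows that
$$\Omega=\big(G-A+\tfrac12\Sigma H\big)\Sigma-\tfrac12Q$$
is skew-symmetric, so (3) defines a rule. For (A), $G$ depends only on $\Sigma$ and $\dot\Sigma$, so the rule is memoryless. For (B), $\Theta(RUR^\top,RVR^\top)=R\,\Theta(U,V)R^{-1}$, so the rule is coordinate-free.

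We show that along any smooth path $(U_s,V_s)$, with primes denoting $s$-derivatives,
$$\|V^{-1/2}\Theta'U^{1/2}\|_F\le\|U^{-1/2}U'U^{-1/2}\|_F+\|V^{-1/2}V'V^{-1/2}\|_F. \tag{18}$$
For any factorizations $U=R_UR_U^\top$ and $V=R_VR_V^\top$, put
$$a=R_U^{-1}U'R_U^{-\top},\qquad b=R_V^{-1}V'R_V^{-\top},\qquad z=R_V^{-1}\Theta'R_U .$$
Then (18) is equivalent to $\|z\|_F\le\|a\|_F+\|b\|_F$.

For (A), take the Cholesky factors. Then $z$ is the strictly lower triangular part of $b-a$ plus half its diagonal, and the inequality follows.

For (B), change coordinates so that, at the point considered, $U=I$ and $V=D^2$ with $D=\operatorname{diag}(D_i)\succ0$. Take $R_U=I$ and $R_V=D$. Differentiating $\Theta U\Theta^\top=V$ gives $z+z^\top+a=b$. Since $\Theta U$ is symmetric, so is its derivative $D(z+a)$. These two conditions give
$$z_{ij}=\frac{D_jb_{ij}-D_ia_{ij}}{D_i+D_j},$$
which proves (18).

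Now assume $\delta\le\frac12$. Let $(U_s,V_s)$, $0\le s\le1$, be the segment from $(\Sigma_0,\Sigma_t)$ to $(\Sigma^{(N)}_0,\Sigma^{(N)}_t)$. By Lemma 1,
$$\tfrac12\Sigma_0\preceq U_s\preceq\tfrac32\Sigma_0,\qquad\tfrac12\Sigma_t\preceq V_s\preceq\tfrac32\Sigma_t,\qquad v_t\le v_0 .$$
Integrating (18) gives
$$\big\|\Sigma_t^{-1/2}\big(\Theta(\Sigma^{(N)}_0,\Sigma^{(N)}_t)-\Theta(\Sigma_0,\Sigma_t)\big)\Sigma_0^{1/2}\big\|_F\le c\,v_0^{1/2}.$$
Since $S_t=\Theta(\Sigma_0,\Sigma_t)S_0$, the left side equals $\|(Y_t-Y_0)P_0^{-1/2}\|_F$. Thus $\|Y_t-Y_0\|_F^2\le c\,v_0$, and (5) and (10) give the bound.

**Prop. 4(iii):** This is Lemma 2. ∎

**Prop. 5:** The values of $\Sigma_t$, $r_t$, $\mathcal I_1$ and $\mathcal J_\infty$ follow from the definitions. The symmetric solution of $\bar G+\bar G^\top=0$ is $\bar G=0$, so $S_t=I$. Moreover,
$$P_t=e^{\omega tJ}D_te^{-\omega tJ},\qquad\dot D=I-D^2,\qquad D_0=P_0 .$$
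The matrices $D_t$ commute with each other and do not depend on $\omega$.

Write $Y_t=e^{\omega tJ}D_t^{1/2}e^{\theta_tJ}$ with $\theta_0=0$. Since $G^{(N)}$ is symmetric, so is $Y^\top\dot Y$. The identities $D^{1/2}JD^{1/2}=\sqrt{\det D}\,J$ and $DJ+JD=(\operatorname{Tr}D)J$ turn this condition into
$$\omega\sqrt{\det D}+\tfrac12\dot\theta\operatorname{Tr}D=0 .$$
Thus $\theta_1=-\omega g(P_0)$, where
$$g(P_0)=\int_0^1\frac{2\sqrt{\det D_t}}{\operatorname{Tr}D_t}\,dt .$$
The function $g$ is real analytic on the positive definite cone. It is not constant, because it equals $1$ exactly at multiples of $I$. Its gradient is therefore nonzero almost everywhere. For $N\ge3$ the matrix $P_0$ has a density, and hence so does $g(P_0)$.

The quantity $\operatorname{Tr}(Y_1Y_0^\top)$ is a linear combination of the four terms $e^{\pm i\omega}e^{\pm i\omega g(P_0)}$. The coefficients are integrable functions of $P_0$ that do not depend on $\omega$. By the Riemann–Lebesgue lemma, its expectation tends to zero as $\omega\to\infty$.

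Finally, $D_1\succeq(\tanh1)I$ and $\mathsf E\operatorname{Tr}P_0=2$. Equation (4) gives
$$\liminf_{\omega\to\infty}\mathcal E_1\ge\frac{N-1}{N}(1+\tanh1)\ge\frac23(1+\tanh1)>1 .\qquad∎$$
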